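# When is ordering the kernel coefficients necessary for non-crossing quantile regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous non-crossing quantile regression (SNQR) prevents crossing by ordering the coefficients of a non-negative kernel across quantile levels. We ask whether the kernel can be chosen so that this sufficient condition is also necessary. The shortfall is measured by an inflation factor $\kappa\ge1$, which equals one when nothing is lost. All kernels considered are continuous on a compact domain. Kernels of infinite rank have $\kappa=\infty$. Every model with an intercept and $p$ basis functions has a kernel with $\kappa\le p$, and no kernel does better for the linear model on a cube. Nevertheless, between any two distinct nested convex bodies lies a domain on which the linear model has a kernel with $\kappa=1$. On a domain that is the closure of its interior, any finite basis acquires such a kernel after an arbitrarily small uniform perturbation. These factors allow the kernel to be centred anywhere in the domain. If it is centred only at $n$ uniform observations from a convex body in $\mathbb R^d$, then with probability at least $1-2/n$ every kernel for the linear model has an inflation factor of order at least $\sqrt{d/\log n}$. The ball attains this order when $d^2\le n\le e^d$.

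**Keywords:** consistency; D-optimal design; kernel; non-crossing; quantile regression; random polytope; self-dual cone

## 1. Introduction

Quantile regression (Koenker and Bassett 1978) describes a conditional distribution through a family of functions indexed by the quantile level. The true functions are ordered, but estimates computed one level at a time need not be.

Many remedies are available. He (1997) used a location-scale model. Takeuchi, Le, Sears and Smola (2006) constrained the fitted values at the data points, and Chernozhukov, Fernández-Val and Galichon (2010) rearranged the fitted curves. For linear models on a cube, Bondell, Reich and Wang (2010) gave constraints equivalent to non-crossing. Aubin-Frankowski and Szabó (2020) gave sufficient second-order cone constraints for kernel estimators. Ghoshal and Chatterjee (2026) showed that quantile total variation denoising avoids crossing without constraints.

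The SNQR method of Liu and Wu (2011) is especially simple. Each quantile function is expanded in a non-negative kernel centred at the observations, and each coefficient is required to be non-decreasing in the level. The asymptotic results for the constrained estimator, their Theorems 1 and 3, assume that these constraints are necessary as well as sufficient for non-crossing. Those theorems concern bounded domains, whereas necessity is discussed only for an unbounded orthant. Marteau-Ferey, Bach and Rudi (2020) later pointed out that kernel expansions with non-negative coefficients have limited approximation power.

One model can be represented by many kernels. For instance, recentring and rescaling the covariates leaves the linear model unchanged, but it changes the linear kernel and hence the constraints. In this paper we ask whether the kernel can be chosen to make the constraints necessary, and how much is lost under the best choice.

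The answer has three parts. First, a kernel built from a D-optimal design loses at most a factor $p$ in a model with $p$ non-constant basis functions, and the linear model on a cube shows that this bound is sharp. Secondly, the loss is unstable: every convex body is arbitrarily close to a domain on which some linear kernel loses nothing, and an analogous statement holds for nonlinear bases. Thirdly, for a linear model with a uniform design on any convex body in $\mathbb R^d$, keeping the loss bounded takes exponentially many observations. This remains true if the kernel is chosen after seeing the data.

A two-dimensional example shows what is at stake. Let $X$ be uniform on $[-1,1]^2$ and let $Y=(1+0.6X_1)\epsilon$, where $X_1$ is the first coordinate and $\epsilon$ is an independent standard normal variable. The kernel prescribed by Liu and Wu is $2+x^{\mathrm T}x'$. In a non-negative combination of its sections, no slope exceeds half the intercept. SNQR is therefore inconsistent, although the true quantiles are linear and do not cross. No other kernel for the linear model accommodates all four scale functions $1\pm0.6x_j$. Yet after an arbitrarily small piece of one corner is removed from the square, there is a linear kernel that accommodates every non-negative linear scale function.

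Necessity turns out to be a self-duality property, so the closest mathematical work concerns convex cones. Barker and Foran (1976) constructed self-dual cones for a fixed inner product, and Jensen (2021) constructed self-polar polytopes. Our construction borrows from this literature the idea of adding points and cutting by their polar half-spaces. When the inner product may vary, Gouveia and Lourenço (2023) characterised self-dual polyhedral cones through their slack matrices. Ito and Lourenço (2019) showed that no inner product makes a non-Euclidean $\ell_q$ cone self-dual. We determine how far a cone can be from self-duality under its best inner product, as measured by the inflation factor, and show that the cones which some inner product makes self-dual are dense. To our knowledge, the sharpness of the first bound, the density theorem and the sample size bound are new.

Section 2 defines the inflation factor and constructs two kernels. Section 3 states the results, Section 4 works through examples, and Section 5 discusses limitations. All proofs are in the appendix.

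## 2. Methodology

We begin with general kernels and then specialise to linear models and finite bases. Throughout, $\mathcal X\subset\mathbb R^d$ is compact. A convex body is a compact convex set with non-empty interior.

### 2.1. *Nonlinear case*

Call a kernel $K$ *admissible* if it is continuous, positive semidefinite and non-negative on $\mathcal X\times\mathcal X$. Let $\mathcal H$ be its reproducing kernel Hilbert space. We say that $K$ is a kernel for the model $\mathcal V=\mathbb R+\mathcal H$.

Fix levels $0<\tau_1<\dots<\tau_M<1$, where $M\ge2$, and weights $W_k>0$. Write $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Given observations $(X_i,Y_i)$, SNQR fits $f_k=b_k+h_k$, with $h_k=\sum_{i=1}^n w_{k,i}K(X_i,\cdot)$, by minimising

$$
\sum_{k=1}^M\frac{W_k}{n}\sum_{i=1}^n\rho_{\tau_k}\{Y_i-f_k(X_i)\}+\lambda_n\sum_{k=1}^M\|h_k\|_{\mathcal H}^2 \tag{1}
$$

subject to

$$
b_k\le b_{k+1},\qquad w_{k,i}\le w_{k+1,i}\qquad(k<M,\ i\le n). \tag{2}
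$$

We denote any measurable minimiser by $(\hat f_1,\dots,\hat f_M)$.

The constraints act on the *spacings* $f_{k+1}-f_k$. For a non-empty compact set $S\subset\mathcal X$ of *knots*, let $\mathcal C_S$ be the uniform closure of

$$
\Big\{b+\sum_{l=1}^N v_lK(z_l,\cdot):\ N\ge1,\ b\ge0,\ v_l\ge0,\ z_l\in S\Big\}.
$$

The fitted spacings lie in $\mathcal C_{S_n}$, where $S_n=\{X_1,\dots,X_n\}$, and hence in $\mathcal C=\mathcal C_{\mathcal X}$. Non-crossing requires only that they lie in $\mathcal P=\{g\in\mathcal V:g\ge0\}$. We call $K$ *exact* if $\mathcal P\subset\mathcal C$.

Write $\mu(g)=\int g\,d\mu$. The *inflation factor* $\kappa(K,S)$ is the infimum of those $\kappa\ge1$ for which some probability measure $\mu$ on $\mathcal X$ satisfies

$$
g\in\mathcal V,\quad \min_{\mathcal X}g\ge(1-1/\kappa)\,\mu(g)\quad\Longrightarrow\quad g\in\mathcal C_S. \tag{3}
$$

It is infinite if there is no such $\kappa$. Thus $1/\kappa$ is the fraction by which a spacing may fall below its mean and still be certain to satisfy the constraints. An equivalent form of (3) is

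$$
g+(\kappa-1)\mu(g)\in\mathcal C_S\quad\text{for all }g\in\mathcal P. \tag{4}
$$

Put $\kappa(K)=\kappa(K,\mathcal X)$. Since $\mathcal C$ is closed, $K$ is exact if and only if $\kappa(K)=1$.

### 2.2. *Linear case and finite bases*

Suppose that $\mathcal V$ has a basis $1,\phi_1,\dots,\phi_p$ of continuous functions, with $p\ge1$. The linear model is the case $\phi(x)=x$. We identify $g=\gamma_0+\gamma^{\mathrm T}\phi$ with an affine function on $\mathbb R^p$ and call $\gamma$ its slope. Put $B_S=\operatorname{conv}\phi(S)$. The set $B=B_{\mathcal X}$ is a convex body.

Every kernel for $\mathcal V$ has the form

$$
K(x,x')=L\{\phi(x),\phi(x')\},\qquad L(u,v)=c+(u-a)^{\mathrm T}A(v-a), \tag{5}
$$

with $a\in\mathbb R^p$, $c\ge0$ and $A$ positive definite. Indeed, $K$ is a positive semidefinite bilinear form in $(1,\phi)$. Its $\phi$-block $A$ is non-singular because every slope occurs in $\mathcal H$, and completing the square gives (5). The kernel is admissible precisely when $L\ge0$ on $B\times B$. The shifted linear kernel of Liu and Wu has $a=0$, $A=I$ and the smallest admissible $c$.

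For $E\subset\mathbb R^p$, define

$$
E^\#=\{u\in\mathbb R^p:L(u,v)\ge0\text{ for all }v\in E\}.
$$

If $c>0$, then in the coordinates $c^{-1/2}A^{1/2}(u-a)$ this is the negative of the usual polar $E^\circ=\{u:u^{\mathrm T}v\le1\text{ for all }v\in E\}$. The bipolar theorem then gives $E^{\#\#}=\operatorname{conv}E$ whenever $E$ is compact and $a\in\operatorname{conv}E$.

**LEMMA 1** *Let $K$ be an admissible kernel of the form (5).*

*(i) If $a\notin\operatorname{int}B_S$, the slopes of the members of $\mathcal C_S$ lie in a closed half-space, and $\kappa(K,S)=\infty$.*

*(ii) If $a\in\operatorname{int}B_S$, then $c>0$ and $\mathcal C_S=\{tL(v,\cdot):t\ge0,\ v\in B_S\}$. A non-zero $g$ with slope $\gamma$ belongs to $\mathcal C_S$ if and only if*

$$
g(a)>0\quad\text{and}\quad a+\frac{c\,A^{-1}\gamma}{g(a)}\in B_S, \tag{6}
$$

*or equivalently if and only if $g\ge0$ on $B_S^\#$. Moreover, $\kappa(K,S)$ is the least $\kappa\ge1$ such that $B_S^\#\subset m+\kappa(B-m)$ for some $m\in B$.*

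In case (ii), therefore, SNQR forbids crossing on a region $B_S^\#\supset B$. The inflation factor is the dilation of $B$ needed to cover that region.

### 2.3. *Two constructions*

The first construction applies to any finite basis. Let $\xi$ be a D-optimal design, that is, a probability measure on $\mathcal X$ maximising the determinant of the covariance matrix of $\phi$. Write $a_\xi$ and $\Sigma_\xi$ for the mean and covariance of $\phi$ under $\xi$, and define

$$
K_\xi(x,x')=p+\{\phi(x)-a_\xi\}^{\mathrm T}\Sigma_\xi^{-1}\{\phi(x')-a_\xi\}. \tag{7}
$$

The second construction places $a$ near a corner. Put $s(u)=1-\sum_ju_j$ and $\Delta=\{u\in\mathbb R^p:u\ge0,\ s(u)\ge0\}$, and let

$$
L(u,v)=u^{\mathrm T}v+s(u)s(v). \tag{8}
$$

This is (5) with $A=I+\mathbf 1\mathbf 1^{\mathrm T}$, $a=\mathbf 1/(p+1)$ and $c=1/(p+1)$.

**LEMMA 2** *Let $L$ be given by (8), and let $B_0$ be any non-empty compact convex subset of $\{u:u\ge0,\ s(u)\le0\}$. Then*

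$$
B=\operatorname{conv}\{B_0\cup(\Delta\cap B_0^\#)\}
$$

*is a convex body with $B^\#=B$. It is a polytope if $B_0$ is a polytope.*

The size and shape of $B_0$ are otherwise unrestricted. Hence the added piece $\Delta\cap B_0^\#$ can be arbitrarily small relative to $B_0$.

## 3. Theoretical properties

We first show that $\mathcal C$ determines what SNQR can estimate. We then study the choice of kernel, and finally the effect of using only the observed knots.

### 3.1. *Consistency and exact kernels*

*Condition A:* The observations are independent and identically distributed, $E|Y|<\infty$, and the law $P_X$ of $X$ has support $\mathcal X$. For each $k$, the conditional $\tau_k$-quantile is almost surely unique and equals $q_k(X)$, where $q_k$ lies in the uniform closure of $\mathcal V$.

*Condition B:* The kernel is admissible and does not depend on $n$, and $0\le\lambda_n\to0$. Either $\dim\mathcal V<\infty$, or $K(x,x)>0$ for all $x$ and $n\lambda_n\to\infty$.

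**THEOREM 1** *Under Conditions A and B, $\sum_k\|\hat f_k-q_k\|_{L^1(P_X)}\to0$ in probability if and only if $q_{k+1}-q_k\in\mathcal C$ for every $k<M$. Otherwise this error is bounded below by a positive constant that does not depend on the sample or on $\lambda_n$.*

Under Condition B, SNQR is thus consistent for every law satisfying Condition A if and only if $K$ is exact. If $K$ is not exact, a counterexample is $Y=g(X)\epsilon$ with normal $\epsilon$ and a strictly positive $g\in\mathcal V\setminus\mathcal C$.

**THEOREM 2** *Let $K$ be admissible.*

*(i) If $\dim\mathcal V=\infty$, then $\kappa(K)=\infty$.*

*(ii) A kernel of the form (5) is exact if and only if $c>0$ and the body $E=c^{-1/2}A^{1/2}(B-a)$ satisfies $E=-E^\circ$.*

*(iii) If $\mathcal X$ is the closure of its interior and $\mathcal V$ consists of all polynomials of degree at most $r$, where $r\ge2$, then $K$ is not exact.*

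Part (ii) says that the cone over $B$ is self-dual for the inner product defined by $L$. Part (iii) applies to every kernel for the polynomial model, whatever inner product is used.

### 3.2. *The best kernel for a given model*

**THEOREM 3** *(i) For every model of dimension $p+1$, the kernel (7) is admissible and $\kappa(K_\xi)\le\kappa(K_\xi,\operatorname{supp}\xi)\le p$.*

*(ii) Let $K$ be any admissible kernel for the linear model on $[-1,1]^d$. If $\mathcal C$ contains $r_j^+-x_j$ and $r_j^-+x_j$ for $j=1,\dots,d$, then*

$$
\sum_{j=1}^d\frac{2}{r_j^++r_j^-}\le1. \tag{9}
$$

*Consequently $\kappa(K)\ge d$, and for each $t>1/d$ at least one of the functions $1\pm tx_j$ lies outside $\mathcal C$.*

Hence the largest value of $\inf_K\kappa(K)$, over all compact domains and all models of dimension $p+1$, is exactly $p$. Part (i) is the classical argument behind the theorem of John (1948), in the design form due to Kiefer and Wolfowitz (1960). In part (ii) it is essential to cover every $a$, including points near the boundary, because such points give the exact kernels of the next theorem.

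### 3.3. *Models with an exact kernel are dense*

**THEOREM 4** *(i) Let $B_0\subsetneq B_1$ be convex bodies in $\mathbb R^d$. There is a convex body $\mathcal X$, with $B_0\subset\mathcal X\subset B_1$, on which the linear model has an exact admissible kernel. If $B_0$ is a polytope, $\mathcal X$ can be taken to be a polytope.*

*(ii) Let $\mathcal X$ be the closure of its interior, let $\phi:\mathcal X\to\mathbb R^p$ be continuous, and let $\eta>0$. There is a $C^\infty$ map $\tilde\phi$, with $\sup_{\mathcal X}\|\tilde\phi-\phi\|\le\eta$, such that $\tilde{\mathcal V}=\operatorname{span}(1,\tilde\phi_1,\dots,\tilde\phi_p)$ has an exact admissible kernel. Moreover, for independent design points from any fixed law with support $\mathcal X$, the following holds outside an event of probability exponentially small in $n$: functions $f_1,\dots,f_M\in\tilde{\mathcal V}$ satisfy $f_1\le\dots\le f_M$ on $\mathcal X$ if and only if they have expansions in this kernel satisfying (2).*

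Part (ii) supplies bounded models in which the necessity assumption of Liu and Wu holds at a finite sample size. By Theorem 2(iii), the perturbation cannot in general be omitted. Part (i) shows that cones which are self-dual for some inner product are dense among the cones over convex bodies. It also has the following consequence.

**COROLLARY 1** *The convex bodies on which the linear model has $\inf_K\kappa(K)=1$ contain a dense $G_\delta$ subset of the space of convex bodies in $\mathbb R^d$, with the Hausdorff metric.*

### 3.4. *The number of observations required*

An exact kernel is useful only if the sample supplies the knots that it needs. The next result limits what any choice of domain and linear kernel can achieve.

**THEOREM 5** *There is an absolute constant $c_0>0$ with the following property. Let $d,n\ge2$, and let $X_1,\dots,X_n$ be independent and uniform on a convex body $\mathcal X\subset\mathbb R^d$.*

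*(i) With probability at least $1-2/n$, all admissible kernels for the linear model simultaneously satisfy*

$$
\kappa(K,S_n)\ge c_0\sqrt{d/\log n}.
$$

*(ii) If $\mathcal X$ is the unit ball, $K(x,x')=1+x^{\mathrm T}x'$ and $d^2\le n\le e^d$, then $\kappa(K,S_n)\le4\sqrt{d/\log n}$ with probability tending to one as $d\to\infty$.*

Because part (i) is simultaneous over kernels, it covers every data-dependent centring and linear rescaling of the covariates. On the event in question, $\kappa(K,S_n)\le\kappa$ requires $n\ge\exp(c_0^2d/\kappa^2)$.

## 4. Examples

**Example 1** (*Gaussian kernel*) Example 2 of Liu and Wu (2011) uses $\mathcal X=[-1,1]$, $K(x,x')=\exp\{-(x-x')^2\}$ and a scale function proportional to $1+x^2$. For $|z|\le1$,

$$
\frac{K(z,1)+K(z,-1)}{2K(z,0)}=\frac{\cosh 2z}{e}<1.39.
$$

Every $g\in\mathcal C$ therefore satisfies $\{g(1)+g(-1)\}/2\le1.39\,g(0)$. For the true spacings the ratio is $2$. By Theorem 1, SNQR with this fixed kernel is inconsistent in that example, however $\lambda_n$ is chosen.

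**Example 2** (*Ball and cube*) On the unit ball, the shifted linear kernel $1+x^{\mathrm T}x'$ is exact. On $[-1,1]^d$ the shifted kernel is $d+x^{\mathrm T}x'$. By (6), it admits $\gamma_0+\gamma^{\mathrm T}x$ precisely when $d\|\gamma\|_\infty\le\gamma_0$, whereas non-crossing requires only $\|\gamma\|_1\le\gamma_0$. Example 4 of Liu and Wu has $d=3$ and scale function $(3+x_3)/2$, which lies exactly on the boundary of $\mathcal C$. Increasing the coefficient of $x_3$ even slightly would make SNQR inconsistent.

**Example 3** (*Cube with one corner cut*) Let $0<\eta<1$ and $s_\eta(x)=\eta-\sum_jx_j$. Apply Lemma 2 in the coordinates $x/\eta$ to the part of $[0,1]^d$ where $s_\eta\le0$. It shows that $K(x,x')=x^{\mathrm T}x'+s_\eta(x)s_\eta(x')$ is exact on

$$
\mathcal X_\eta=\Big\{x\in[0,1]^d:\ \sum_j\{s_\eta(x)-x_j\}_+\le\eta\,\{s_\eta(x)\}_+\Big\}.
$$

For instance, the knot $\eta e_j$ gives the spacing $\eta x_j$. With $t=\eta/(d+1-\eta)$, the knot $t(\mathbf 1-\eta e_j)$ gives $\eta t(1-x_j)$. Removing a volume of at most $\eta^d/d!$ has lowered the best inflation factor from $d$ to $1$. However, no fitted spacing can have a negative slope coordinate until an observation falls in the corner $\{s_\eta>0\}$.

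**Example 4** (*Orthant*) Proposition 3(ii) of Liu and Wu asserts that (2) is necessary for the linear kernel on $[0,\infty)^d$ when $d>n$. This does not hold in general. For the design points $(1,1,1)$ and $(2,1,1)$, the first coordinate function is a non-negative spacing, and its unique coefficient vector is $(-1,1)$. Their proof uses a vector orthogonal to all but one design point, and such a vector need not belong to the orthant.

## 5. Discussion

Ordering the kernel coefficients restricts the heteroscedasticity that can be fitted, unless the kernel is exact. The restriction may reduce variance when the spacings are nearly constant, and it causes inconsistency when they leave $\mathcal C$. For a finite basis, (7) gives the best possible general guarantee. For a linear model on a cube, the constraints of Bondell et al. (2010) avoid the loss altogether.

The inflation factor is a worst case over the model, so a particular spacing may be admitted even when $\kappa=\infty$. Theorem 1 treats a fixed kernel and does not cover shrinking bandwidths. Theorem 4(ii) gives no control of the derivatives of $\tilde\phi$, and its exponential rate depends on $\phi$, $\eta$ and the design law. Theorem 5 is confined to linear models and uniform designs. It would be useful to know the best inflation factor for polynomial and spline models, and to characterise all bodies that attain the bound in Theorem 3.

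## Appendix

*Proof of Lemma 1* (i) Choose $\theta\ne0$ with $\theta^{\mathrm T}(v-a)\ge0$ on $B_S$. The slope of $L(v,\cdot)$ is $A(v-a)$, so every slope $\gamma$ occurring in $\mathcal C_S$ satisfies $\theta^{\mathrm T}A^{-1}\gamma\ge0$. If (3) held for a finite $\kappa$, every slope would occur, with a sufficiently large intercept.

(ii) For small $w\ne0$, we have $0\le L(a+w,a-w)=c-w^{\mathrm T}Aw$. Thus $c>0$. The set $\{L(v,\cdot):v\in B_S\}$ is the convex hull of the kernel sections with knots in $S$. It is compact, it contains the constant $L(a,\cdot)=c$, and all its members equal $c$ at $a$. The cone it generates is therefore closed and equals $\mathcal C_S$. Comparing slopes and values at $a$ gives (6).

Members of $\mathcal C_S$ are non-negative on $B_S^\#$. Conversely, let $g\ne0$ be non-negative there. Since $a\in\operatorname{int}B_S^\#$, we have $g(a)>0$. Hence $g=tL(v,\cdot)$ for some $t>0$ and $v\in\mathbb R^p$, and then $v\in B_S^{\#\#}=B_S$.

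Finally, $m=\int\phi\,d\mu$ ranges over $B$ as $\mu$ varies, and

$$
g\{m+\kappa(u-m)\}=\kappa g(u)-(\kappa-1)g(m).
$$

So (3) says that every affine function non-negative on $m+\kappa(B-m)$ is non-negative on $B_S^\#$. By separation, this is the stated inclusion. Some $\kappa$ works because $B_S^\#$ is bounded, and the least one exists because $B$ is compact. ∎

*Proof of Lemma 2* We have $L(u,e_j)=u_j$ and $L(u,0)=s(u)$, so $\Delta^\#=\Delta$. Put

$$
Q=\Delta\cap B_0^\#=(\Delta\cup B_0)^\#.
$$

Both terms of (8) are non-negative on $B_0\times B_0$ and on $Q\times Q$. Also $L\ge0$ on $Q\times B_0$ by the definition of $Q$. As $L$ is symmetric and affine in each argument, $B\subset B^\#$.

Since $a\in\Delta$, the bipolar theorem gives

$$
B^\#=B_0^\#\cap Q^\#=B_0^\#\cap\operatorname{conv}(\Delta\cup B_0).
$$

Let $w$ belong to this set, so that $w\ge0$. If $s(w)\ge0$, then $w\in\Delta\cap B_0^\#\subset B$.

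If $s(w)<0$, write $w\in[u,v]$ with $u\in\Delta$ and $v\in B_0$. The segment $[u,w]$ contains a point $u'\ge0$ with $s(u')=0$. For every $v'\in B_0$ we have $L(u',v')=u'^{\mathrm T}v'\ge0$, so $u'\in Q$. Hence $w\in[u',v]\subset B$.

This proves $B=B^\#$. Because $B$ is bounded, $B^\#$ contains a neighbourhood of $a$, so $B$ is a convex body. If $B_0$ is a polytope, then $Q$ is cut from $\Delta$ by finitely many half-spaces, and $B$ is a polytope. ∎

*Proof of Theorem 1* We first record a compactness property. Suppose that $K(x,x)>0$ for all $x$, and let $P$ be a probability measure with support $\mathcal X$. Then $\int K(z,x)P(dx)$ is continuous and positive in $z$, and hence bounded away from zero. A bound on the integral of $b+\sum v_lK(z_l,\cdot)$, with $b,v_l\ge0$, therefore bounds $b+\sum v_l$. By the Arzelà–Ascoli theorem,

$$
\{g\in\mathcal C:P(g)\le r\}\ \text{ is compact in the uniform norm for every }r. \tag{A1}
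$$

It follows that $\mathcal C$ is closed in $L^1(P_X)$. The same is true when $\dim\mathcal V<\infty$, by equivalence of norms. Every fitted spacing lies in $\mathcal C$, so the error is at least the $L^1$ distance from any true spacing to $\mathcal C$. This proves necessity and the last assertion.

For sufficiency, let $R_n$ be the first term of (1) and let $R$ be its expectation. Fix $\varepsilon>0$. Approximate $q_1$ by a constant plus a finite kernel expansion, and approximate each spacing by such an expansion with non-negative coefficients. Partial sums give functions uniformly within $\varepsilon$ of $q_1,\dots,q_M$ whose coefficients are ordered.

Move each knot to its nearest observation, adding coefficients if knots merge. The resulting functions satisfy (2), and their kernel parts are bounded in $\mathcal H$. With probability tending to one, they are uniformly within $2\varepsilon$ of the $q_k$. The check loss is Lipschitz and $\varepsilon$ is arbitrary, so

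$$
R_n(\hat f)+\lambda_n\sum_k\|\hat h_k\|_{\mathcal H}^2\le R(q)+o_p(1). \tag{A2}
$$

In particular, $n^{-1}\sum_i|\hat f_k(X_i)|=O_p(1)$. If $\dim\mathcal V<\infty$, the uniform law of large numbers on the unit sphere of $\mathcal V$ shows that $\hat f_k$ is bounded in probability in $\mathcal V$. Otherwise (A2) gives $\|\hat h_k\|_{\mathcal H}=O_p(\lambda_n^{-1/2})$, and hence $|\hat b_k|=O_p(\lambda_n^{-1/2})$. In either case, $\hat f_k$ can be written as $b+h$ with $|b|+\|h\|_{\mathcal H}=o_p(\sqrt n)$.

Let $\mathbb P_n$ and $\mathbb P$ be the empirical and true laws of $(X,Y)$. The symmetrisation and contraction inequalities (Ledoux and Talagrand 1991) give

$$
E\sup_{|b|+\|h\|_{\mathcal H}\le r}\big|(\mathbb P_n-\mathbb P)[\rho_\tau\{Y-b-h(X)\}-\rho_\tau(Y)]\big|\le C_K\,r/\sqrt n .
$$

Together with (A2) and $R\ge R(q)$, this yields $R(\hat f)\to R(q)$ in probability.

It remains to show that $R(f^{(j)})\to R(q)$ implies $L^1$ convergence for a deterministic sequence $f^{(j)}$. Fix $k$, put $t_j=f_k^{(j)}-q_k$, and define

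$$
D(x,t)=E[\rho_{\tau_k}\{Y-q_k(x)-t\}-\rho_{\tau_k}\{Y-q_k(x)\}\mid X=x].
$$

For almost every $x$, this function is convex and non-negative in $t$, and it vanishes only at $t=0$. Since $D\{\cdot,t_j(\cdot)\}\to0$ in $L^1$, a subsequence argument shows that $t_j\to0$ in measure. Furthermore,

$$
\min(\tau_k,1-\tau_k)\,|t_j(x)|\le D\{x,t_j(x)\}+2E\{|Y-q_k(x)|\mid X=x\}.
$$

The $t_j$ are thus uniformly integrable, and $t_j\to0$ in $L^1$. ∎

*Proof of Theorem 2* (i) Suppose that (3) holds with $S=\mathcal X$ and a finite $\kappa$. Then $1+h\in\mathcal C$ for every $h\in\mathcal V$ with $\|h\|_\infty\le1/(2\kappa)$.

If $K(x,x)>0$ everywhere, (A1) shows that the unit ball of $(\mathcal V,\|\cdot\|_\infty)$ is totally bounded. Hence $\dim\mathcal V<\infty$.

If $K(x_0,x_0)=0$, then $K(z,x_0)=0$ for all $z$, and every member of $\mathcal C$ attains its minimum at $x_0$. Applying this to $1\pm h$ shows that $\mathcal V$ contains only constants.

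(ii) By Lemma 1, exactness is equivalent to $a\in\operatorname{int}B$ and $B^\#=B$, and it implies $c>0$. When $c>0$, the equation $B^\#=B$ is the same as $E=-E^\circ$. This equation itself implies $a\in\operatorname{int}B$, because $B$ is bounded.

(iii) Let $q$ generate an extreme ray of the cone of polynomials of degree at most $r-2$ that are non-negative on $\mathcal X$. Let $\ell$ be a non-constant affine function that vanishes at an interior point of $\mathcal X$.

We claim that $\ell^2q$ generates an extreme ray of $\mathcal P$. If $g\in\mathcal V$ and $0\le g\le\ell^2q$ on $\mathcal X$, then $g$ vanishes to second order on an open piece of $\{\ell=0\}$. Thus $g=\ell^2q'$ with $\deg q'\le r-2$. Since $\mathcal X\setminus\{\ell=0\}$ is dense in $\mathcal X$, we have $0\le q'\le q$ on $\mathcal X$. So $q'$ is a multiple of $q$, proving the claim.

Suppose that $K$ is exact. By Lemma 1, each member of $\mathcal P$ is a finite non-negative combination of kernel sections. Each of the functions $\ell^2q$ above is therefore a multiple of a single section. Using the polynomial extension of $K$, define

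$$
\Psi:\mathbb R^{d+1}\to\mathcal V,\qquad\Psi(t,z)=tK(z,\cdot).
$$

The set $W=\{\pm\ell^2q:\ell\text{ affine}\}$ is algebraic, being an injective linear image of the symmetric matrices of rank at most one. The functions $\ell$ allowed in the claim form an open subset of $\mathbb R^{d+1}$, on which $\ell\mapsto\ell^2q$ is an immersion. Hence $\Psi\{\Psi^{-1}(W)\}$ has positive $(d+1)$-dimensional Hausdorff measure. As $\Psi$ is locally Lipschitz, the algebraic set $\Psi^{-1}(W)$ has positive Lebesgue measure, so it is all of $\mathbb R^{d+1}$.

Every section $K(z,\cdot)$ with $z\in\mathcal X$ is thus of the form $\ell^2q$, the sign being fixed by $K\ge0$. Consequently every member of $\mathcal P$ is $q$ times a sum of squares. This fails for $q(x)(T-\|x\|^2)$, which belongs to $\mathcal P$ for large $T$. ∎

*Proof of Theorem 3* (i) The equivalence theorem of Kiefer and Wolfowitz (1960), for a model with an intercept, states that

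$$
1+\{\phi(x)-a_\xi\}^{\mathrm T}\Sigma_\xi^{-1}\{\phi(x)-a_\xi\}\le p+1\qquad(x\in\mathcal X).
$$

The Cauchy–Schwarz inequality then gives $K_\xi\ge0$. For $g=\xi(g)+\gamma^{\mathrm T}(\phi-a_\xi)$,

$$
\int K_\xi(z,\cdot)g(z)\,\xi(dz)=p\,\xi(g)+\gamma^{\mathrm T}(\phi-a_\xi)=g+(p-1)\xi(g).
$$

If $g\ge0$, the left side belongs to $\mathcal C_{\operatorname{supp}\xi}$. This is (4) with $\kappa=p$ and $\mu=\xi$.

(ii) The slopes $\pm e_j$ all occur in the cone $\mathcal C$, and hence every slope occurs. Lemma 1 gives $|a_j|<1$ and $c>0$. The $j$th coordinate of (6), applied to $r_j^+-x_j$ and to $r_j^-+x_j$, yields

$$
r_j^+-a_j\ge\frac{c(A^{-1})_{jj}}{1+a_j},\qquad r_j^-+a_j\ge\frac{c(A^{-1})_{jj}}{1-a_j}.
$$

Adding these and using $(A^{-1})_{jj}\ge1/A_{jj}$, we obtain

$$
\frac{2}{r_j^++r_j^-}\le\frac{A_{jj}(1-a_j^2)}{c}. \tag{A3}
$$

Let $Z$ be a random vertex of the cube with independent coordinates and mean $a$. Then

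$$
0\le EK(Z,-Z)=c-E\{(Z-a)^{\mathrm T}A(Z-a)\}=c-\sum_jA_{jj}(1-a_j^2).
$$

Summing (A3) now proves (9).

If (4) holds and $\mu$ has mean $m$, applying it to $1\mp x_j$ gives $r_j^\pm=1+(\kappa-1)(1\mp m_j)$. Thus $r_j^++r_j^-=2\kappa$, and (9) gives $\kappa\ge d$. For the last assertion, take $r_j^\pm=1/t$. ∎

*Proof of Theorem 4* We first put Lemma 2 in a form that does not depend on coordinates. Let $B_0\subset\mathbb R^p$ be a convex body, let $z\notin B_0$, and let $U$ be a neighbourhood of $z$. The linear functionals that are strictly positive on $B_0-z$ form a non-empty open set, which contains a basis $\ell_1,\dots,\ell_p$. Use the coordinates $u_j=t\ell_j(\cdot-z)$. For large $t$, we have $B_0\subset\{u\ge0,\ s(u)\le0\}$ and $\Delta\subset U$. The form (5) is preserved by affine changes of coordinates. Lemma 2 therefore provides a compact convex set $Q\subset U$ and a form $L$ as in (5), with $c>0$, such that

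$$
B=\operatorname{conv}(B_0\cup Q)\quad\text{satisfies}\quad B^\#=B. \tag{A4}
$$

The body $B$ is a polytope if $B_0$ is.

(i) Choose $z\in\operatorname{int}B_1\setminus B_0$ and $U\subset B_1$, and take $\mathcal X=B$. The kernel $L$ is admissible, and it is exact by Theorem 2(ii).

(ii) Choose a polynomial map $\psi$ with $\sup_{\mathcal X}\|\psi-\phi\|<\eta/2$. Cover $\psi(\mathcal X)$ by finitely many closed cubes of diameter less than $\eta/4$, each meeting $\psi(\mathcal X)$, and let $B_0$ be their convex hull. Apply (A4) with $U$ contained in the open ball of radius $\eta/4$ about a vertex of $B_0$. We obtain a polytope $B\supset\psi(\mathcal X)$ whose vertices $v_1,\dots,v_N$ are all at distance less than $\eta/2$ from $\psi(\mathcal X)$.

Because $\mathcal X$ is the closure of its interior, there are disjoint open balls $U_l\subset\mathcal X$ on which $\|\psi-v_l\|<\eta/2$. Let $\chi_l$ be a smooth function with values in $[0,1]$ that is supported in $U_l$ and equals one on a smaller ball $U_l'$. Set

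$$
\tilde\phi=\psi+\sum_{l=1}^N\chi_l\,(v_l-\psi).
$$

This map is smooth and uniformly within $\eta$ of $\phi$. It maps $\mathcal X$ into $B$ and attains every vertex, so $\operatorname{conv}\tilde\phi(\mathcal X)=B$. By (A4), the kernel $L\{\tilde\phi(x),\tilde\phi(x')\}$ is admissible and exact.

Let $\pi=\min_lP_X(U_l')>0$. With probability at least $1-N(1-\pi)^n$, every $U_l'$ contains an observation, so that $B_{S_n}=B$. By Lemma 1, each non-negative member of $\tilde{\mathcal V}$ is then a non-negative combination of the $K(X_i,\cdot)$. In particular, these sections span $\tilde{\mathcal V}$. Given $f_1\le\dots\le f_M$, expand $f_1$ arbitrarily and add non-negative expansions of the successive spacings. This gives (2). The converse follows from $K\ge0$. ∎

*Proof of Corollary 1* Let the convex body $B$ carry an exact linear kernel, and translate so that $a=0$. Fix $0<\eta<1$. Every body $B'$ in a sufficiently small Hausdorff neighbourhood of $B$ satisfies $(1-\eta)B\subset B'\subset(1+\eta)B$. The kernel $(1+\eta)^2c+u^{\mathrm T}Av$ is admissible on $B'$, and for this kernel

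$$
(B')^\#\subset\frac{(1+\eta)^2}{1-\eta}\,B\subset\Big(\frac{1+\eta}{1-\eta}\Big)^2B'.
$$

By Lemma 1 and Theorem 4(i), the bodies with $\inf_K\kappa(K)<1+1/j$ therefore contain a dense open set for every $j$. The convex bodies form an open subset of the complete metric space of non-empty compact convex sets, so Baire's theorem applies. ∎

*Proof of Theorem 5* Write $B=\mathcal X$ and $B_n=\operatorname{conv}S_n$, and let $|\cdot|$ denote volume.

(i) If $n\le d$, then $B_n$ has empty interior and every inflation factor is infinite by Lemma 1. If $n>e^d$, the claim is trivial for $c_0\le1$. Assume from now on that $d<n\le e^d$.

We use two published results. Dafnis, Giannopoulos and Tsolomitis (2009) proved that, in this range and with probability at least $1-1/n$, the ratio $(|B_n|/|B|)^{1/d}$ is at most an absolute constant times $L_B\sqrt{(\log n)/d}$, where $L_B$ is the isotropic constant of $B$. Klartag and Lehec (2025) proved that $L_B$ is bounded by an absolute constant. Thus, with probability at least $1-1/n$,

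$$
(|B_n|/|B|)^{1/d}\le C\sqrt{(\log n)/d}. \tag{A5}
$$

We shall compare the regions of Macbeath (1952) in $B$ and in $B_n$, namely

$$
N(x)=\{w:x\pm w\in B\},\qquad N_n(x)=\{w:x\pm w\in B_n\}.
$$

*Step 1: an event that does not involve the kernel.* The midpoint of two independent uniform points of $B$ has density $2^d|N(x)|/|B|^2$ on $B$. Its region therefore has volume less than $\varepsilon|B|$ with probability at most $2^d\varepsilon$. Take $\varepsilon=2^{-d}n^{-3}$. With probability at least $1-1/n$,

$$
|N(x)|\ge\varepsilon|B| \tag{A6}
$$

at every midpoint $x=(X_i+X_j)/2$ with $i\ne j$. By the Brunn–Minkowski inequality, $|N(\cdot)|^{1/d}$ is concave on $B$, so (A6) extends to the convex hull of these midpoints. That hull contains every convex combination of the observations whose weights are all at most $1/2$. Indeed, the extreme weight vectors of this kind have exactly two non-zero entries, each equal to $1/2$.

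Assume (A5) and (A6). Let $K$ be any admissible kernel for the linear model with $\kappa=\kappa(K,S_n)<\infty$. By Lemma 1, $a\in\operatorname{int}B_n$, $c>0$, and (4) holds for a measure $\mu$ with some mean $m\in B$.

*Step 2: the constraints force an inclusion.* Let $w\in N(a)$. The numbers $L(a\pm w,m)$ are non-negative and sum to $2c$. Apply (4) to $L(a+w,\cdot)\in\mathcal P$. The resulting member of $\mathcal C_{S_n}$ has slope $Aw$ and takes the value $tc$ at $a$, where

$$
t=1+(\kappa-1)L(a+w,m)/c\in[1,2\kappa].
$$

By (6), $a+w/t\in B_n$, and hence $a+w/(2\kappa)\in B_n$. The same holds for $-w$. Therefore

$$
(2\kappa)^{-1}N(a)\subset N_n(a). \tag{A7}
$$

*Step 3: the two volumes.* Among all representations $a=\sum_i\omega_iX_i$ as a convex combination, choose one whose largest weight is as small as possible. Call that weight $1-\delta$. Since $a$ is not a vertex of $B_n$, we have $0<\delta<1$.

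If $\delta\ge1/2$, then (A6) applies at $a$. If $\delta<1/2$ and, say, $\omega_1=1-\delta$, then

$$
a=(1-2\delta)X_1+2\delta\bar a,\qquad\bar a=\tfrac12X_1+\sum_{i>1}\frac{\omega_i}{2\delta}X_i.
$$

Here (A6) applies at $\bar a$, and $N(a)\supset2\delta N(\bar a)$. In both cases,

$$
|N(a)|\ge\delta^d\varepsilon|B|. \tag{A8}
$$

Now let $w\in N_n(a)$, and represent $a\pm w$ by convex weights $\omega^\pm$. Their average represents $a$, so $(\omega_i^++\omega_i^-)/2\ge1-\delta$ for some $i$. It follows that $\omega_i^+\ge1-2\delta$, and hence $a+w\in X_i+2\delta(B_n-X_i)$. Taking the union over $i$ gives

$$
|N_n(a)|\le n(2\delta)^d|B_n|. \tag{A9}
$$

When (A7)–(A9) are combined, $\delta$ cancels and we obtain $\kappa^d\ge8^{-d}n^{-4}|B|/|B_n|$. Since $n^{1/d}\le e$, (A5) gives

$$
\kappa\ge(8e^4C)^{-1}\sqrt{d/\log n}.
$$

The events (A5) and (A6) do not depend on $K$, and they hold together with probability at least $1-2/n$.

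(ii) Let $d\ge16$ and $r=\frac14\sqrt{(\log n)/d}\le\frac14$. The first coordinate of a uniform point in the ball has density at least $c_1\sqrt d\,e^{-dt^2}$ for $0\le t\le1/2$, where $c_1>0$ is absolute. Integrating over $[r,r+d^{-1/2}]$ shows that this coordinate exceeds $r$ with probability $\pi\ge c_1e^{-2}n^{-1/8}$. By rotational symmetry, every open half-space meeting $rB$ has probability at least $\pi$.

Almost surely, $B_n$ is a simplicial polytope with non-empty interior. If $rB\not\subset B_n$, some $d$ observations span a hyperplane bounding an open half-space that meets $rB$ and contains no observation. Since $d\le\sqrt n$, the probability of this event is at most

$$
2\binom nd(1-\pi)^{n-d}\le2\exp\{\sqrt n\log n-c_1e^{-2}n^{-1/8}(n-\sqrt n)\}\longrightarrow0.
$$

Outside this event, $B_n^\#=-B_n^\circ\subset r^{-1}B$, and Lemma 1 gives $\kappa(K,S_n)\le1/r=4\sqrt{d/\log n}$. ∎
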